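# Certifying Moments of Log-Concave Targets with Kernel Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel Stein discrepancy (KSD) is computed from the score of a target distribution at the points of a sample. Existing inequalities that convert a KSD into an error bound involve dissipativity, contraction and smoothness constants of the target, which are rarely known. We prove that for log-concave targets no such constants are needed. If the sample is standardized by its own mean and covariance, a small KSD bounds the errors in its moments and in Wasserstein distance, with one constant for all log-concave targets in a given dimension. The score may be discontinuous, bounded or arbitrarily fast growing. For a Matérn kernel of smoothness $\nu$ plus a polynomial kernel, the bound has the optimal exponent $2/(d+2\nu-1)$, and no kernel of polynomial growth has an exponent above $2/(d+1)$. Among classes of targets closed under products and containing the Gaussians, log-concavity is also necessary for such a bound.

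## 1 Introduction

Suppose that we need the mean, the covariance or another moment of a distribution $P$ on $\mathbb R^d$ whose density is proportional to $e^{-U}$. A sampler returns weighted points $Q=\sum_i a_i\delta_{x_i}$, and we report the moments of $Q$. The run is finite and the sampler may be biased, so we would like to bound the error from the output alone.

Stein discrepancies (Gorham and Mackey, 2015) were designed for this task. They average under $Q$ functions that are known to have mean zero under $P$. The kernel Stein discrepancy, or KSD (Chwialkowski et al., 2016; Liu et al., 2016; Oates et al., 2017), has a closed form involving only the values $\nabla U(x_i)$. Liu et al. (2026) give a recent account.

Much work has gone into interpreting this number. Gorham and Mackey (2017) showed that a vanishing KSD implies weak convergence for distantly dissipative targets with Lipschitz score, and Barp et al. (2024) weakened these conditions. Kanagawa et al. (2022) showed that standard kernels fail to control higher moments, and constructed growing kernels that characterize $q$-Wasserstein convergence. For Matérn kernels they bounded moment errors by a target-dependent constant times a power of the KSD.

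That constant comes from the Stein factors of a diffusion (Gorham et al., 2019; Erdogdu et al., 2018). To bound it, one must establish dissipativity, a contraction rate and global smoothness estimates for the target at hand. Kanagawa et al. (2022, Section 5) identify the verification of their assumptions as an obstacle to practical use. Without that analysis, an observed KSD of $10^{-6}$ comes with no guarantee. The assumptions also exclude common models: Poisson regression has an exponentially growing score, and a Laplace prior makes the score discontinuous.

This article asks when the computed value can serve as an error bound on its own. We make three contributions.

1. We prove an error bound whose constant is the same for all log-concave targets on $\mathbb R^d$ (Theorem 3.1). Convexity of $U$ is the only hypothesis, and it can usually be read off from the form of a model.
2. We show that the exponent is optimal, and we determine the supremum of the exponents over all kernels of polynomial growth (Theorem 3.2).
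3. We show that convexity is necessary for any class of models closed under pooling data and adding Gaussian priors (Proposition 4.1).

Section 2 defines the discrepancy and Section 3 states the main results. Section 4 gives an application to density estimation and the necessity result. Section 5 concludes, and the appendices contain the proofs.

### Notation and definitions

We write $Q(f)=\int f\,dQ$, and $m_Q,\Sigma_Q$ for the mean and covariance of $Q$. The open Euclidean ball is $B(x,r)$, the $L^2$ Sobolev space is $H^s$, and $w(x)=(1+|x|^2)^{1/2}$. Throughout we fix $\nu>1$ and an odd integer $q\ge3$, and put
$$s=\nu+\frac d2,\qquad \sigma=s-\frac12>1 .$$
Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $(d,\nu,q)$.

We measure errors in the pseudo-Lipschitz metric
$$\mathrm{PL}_q(Q,P)=\sup\{|Q(f)-P(f)|:\ f\text{ locally Lipschitz},\ |\nabla f|\le w^{q-1}\}.$$
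Up to constants, it dominates the errors in all moments of order at most $q$, as well as the metric $d_{\mathcal F_q}$ of Kanagawa et al. (2022). For the line element $w^{q-1}|dx|$, a path from $x$ to $x'$ has length at least $(|x-x'|/4)^r$ whenever $1\le r\le q$. Kantorovich–Rubinstein duality therefore gives
$$W_r(Q,P)\le4\,\mathrm{PL}_q(Q,P)^{1/r},\qquad 1\le r\le q. \tag{1}$$

## 2 Standardized kernel Stein discrepancies

Let $U:\mathbb R^d\to\mathbb R$ be convex, and let $g(x)\in\partial U(x)$ be any Borel choice of subgradient. The Langevin Stein operator is
$$\mathcal Tv=\operatorname{div}v-g\cdot v .$$
Let $\Phi$ be the Matérn function with Fourier transform $(1+|\omega|^2)^{-s}$, and set
$$k(x,x')=\Phi(x-x')+(1+x\cdot x')^q. \tag{2}$$
The reproducing kernel Hilbert space $\mathcal H$ of $k\,\mathrm{Id}$ consists of sums of an $H^s$ vector field and a polynomial field of degree at most $q$.

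Put $G=w^q(1+|g|)$. If $Q(G)<\infty$, then
$$\mathrm{KSD}(Q,U)^2:=\sup_{\|v\|_{\mathcal H}\le1}|Q(\mathcal Tv)|^2=\iint k_U\,dQ\,dQ,$$
where
$$k_U(x,x')=\nabla_x\!\cdot\!\nabla_{x'}k-g(x)\cdot\nabla_{x'}k-g(x')\cdot\nabla_xk+g(x)\cdot g(x')\,k .$$

**Definition 1 (Standardized KSD).** Let a bar denote passage to the coordinates $\bar x=\Sigma_Q^{-1/2}(x-m_Q)$, in which the subgradient is $\bar g=\Sigma_Q^{1/2}g$. Define
$$D(Q,U)=\mathrm{KSD}(\bar Q,\bar U).$$
We set $D=\infty$ if $Q(G)=\infty$ or $\Sigma_Q$ is singular.

For $n$ points, computing $D$ takes $n$ subgradient evaluations and $O(n^2)$ kernel evaluations. Since $k$ is rotation invariant, $D$ is invariant under affine reparametrization. Invertible affine maps act on $\mathcal H$ as isomorphisms, so $D$ and $\mathrm{KSD}$ are comparable as long as $m_Q$, $\Sigma_Q$ and $\Sigma_Q^{-1}$ stay bounded.

The ingredients are familiar. Adding a growing finite-rank kernel to a translation-invariant one is the device of Barp et al. (2024) and Kanagawa et al. (2022). Polynomial Stein discrepancies are studied by Srinivasan et al. (2024), and kernels are preconditioned by covariance matrices in Chen et al. (2019) and Riabiz et al. (2022).

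We write $D_K$ when $k\,\mathrm{Id}$ is replaced by another matrix-valued kernel $K$. We say that $K$ has *polynomial growth* if its functions are $C^1$ and both $K$ and $\partial_{x_i}\partial_{x'_i}K$ are polynomially bounded on the diagonal.

## 3 KSD and target-free error bounds

### High-level overview of the results

We seek an inequality between the error and the discrepancy in which nothing else about the target appears. Section 3.1 gives such an inequality. Section 3.2 shows that its exponent cannot be improved. Section 3.3 shows that the bound also detects convergence.

### 3.1 One bound for all log-concave targets

**Theorem 3.1 (Target-free error bound).** *There are constants $\varepsilon_*,C_*>0$, depending only on $(d,\nu,q)$, with the following property. Let $U:\mathbb R^d\to\mathbb R$ be any convex function, and let $Q$ be any probability measure with $D(Q,U)\le\varepsilon_*$. Then $e^{-U}$ is integrable, and $P\propto e^{-U}$ satisfies*
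$$\mathrm{PL}_q(\bar Q,\bar P)\le C_*\,D(Q,U)^{2/(d+2\nu-1)} .$$

In particular, writing $D=D(Q,U)$,
$$\big|\Sigma_Q^{-1/2}(m_P-m_Q)\big|+\big\|\Sigma_Q^{-1/2}\Sigma_P\Sigma_Q^{-1/2}-\mathrm{Id}\big\|_{\rm op}\le CD^{1/\sigma}.$$
The error in each direction is thus measured relative to the standard deviation in that direction, however ill-conditioned the target is. The same constants serve for logistic, probit, Poisson and quantile regression, with any design, any amount of data and any log-concave prior.

The exponent does not depend on $q$. For comparison, the exponent of Kanagawa et al. (2022, Theorem 3.3) for their Matérn-based kernel is $1/\{1+(1+q/6)d+\nu(q+5)/3\}$.

*Proof sketch.* The full proof is in Appendix A and uses no diffusion. Cubic test fields first show that the target has the same location and shape as the sample, up to constants. We then cover $\mathbb R^d$ by balls adapted to the steepness of $U$, and solve a mollified Stein equation on each ball where $U$ varies little. Convexity bounds the mollification error of the score pointwise by the Laplacian of the mollified potential. A second Stein identity controls the average of this Laplacian under $Q$, so no regularity of $Q$ is needed. Finally, a radial Hardy inequality joins the local estimates. ∎

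**Remark 1.** Some threshold $\varepsilon_*$ is needed. For fixed $Q$ and $U=\lambda|x|^2$ with $\lambda\downarrow0$, the discrepancy stays bounded while the covariance of $P$ diverges.

**Remark 2.** For finitely supported $Q$, the theorem also holds for lower semicontinuous convex $U$ that take the value $+\infty$, given subgradients at the sample points. Apply it to $U_M=\inf_z\{U(z)+M|\cdot-z|\}$, which has the same subgradients at those points for large $M$, and let $M\to\infty$.

Other translation-invariant kernels inherit a target-free bound by Fourier truncation. We record the most widely used case, proved in Appendix C.

**Corollary 3.1 (Inverse multiquadric kernel).** *Let $D_{\rm IMQ}$ be defined with $\Phi(x)=(1+|x|^2)^{-1/2}$ in (2). For each $\gamma<1$ there are $\varepsilon,C>0$, depending only on $(d,q,\gamma)$, such that for every convex $U$ and every $Q$ with $D_{\rm IMQ}\le\varepsilon$,*
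$$\mathrm{PL}_q(\bar Q,\bar P)\le C\{\log(1/D_{\rm IMQ})\}^{-\gamma}.$$

### 3.2 Optimality of the exponent

The exponent in Theorem 3.1 is already attained by the error in the mean.

**Theorem 3.2 (Lower bounds).**

*(a) There are a single log-concave target $P\propto e^{-U}$ and measures $Q_a$ such that, for all small $a>0$,*
$$D(Q_a,U)\le Ca^{(d+2\nu-1)/2},\qquad\big|\Sigma_{Q_a}^{-1/2}(m_P-m_{Q_a})\big|\ge ca .$$

*(b) Let $K$ be any kernel of polynomial growth. For all small $a>0$ there are a log-concave $P\propto e^{-U}$ and a measure $Q$ with mean zero and identity covariance such that*
$$D_K(Q,U)\le C_Ka^{(d+1)/2},\qquad|m_P|\ge ca .$$

*Proof sketch.* If the sample leaves a gap of width comparable to $a$ beside a kink of $U$, the scores do not reveal where in the gap the kink lies. A quadrature rule makes the gap nearly invisible to the kernel. For (b), we average over the position and direction of the kink. See Appendix B. ∎

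Letting $\nu\downarrow1$ in Theorem 3.1 shows that the supremum of the target-free exponents over these kernels is exactly $2/(d+1)$.

### 3.3 The bound and its relation to Wasserstein convergence

An error bound is useful only if it vanishes on good samples. In this subsection $P\propto e^{-U}$ is any log-concave distribution with a positive density. The proofs are in Appendix C.

**Proposition 3.1 (Detecting convergence).** *We have $P(G)<\infty$. If $Q_n\to P$ weakly and $Q_n(G)\to P(G)$, then $D(Q_n,U)\to0$. This holds almost surely for the empirical measures of a stationary ergodic sequence with marginal $P$. For independent draws, $D(Q_n,U)=O_{\mathbb P}(n^{-1/2})$ if $P(G^2)<\infty$.*

Distant outliers can keep $D$ large even when $Q_n\to P$ in $W_r$. Trimming removes this effect. Let $Q^R$ be $Q$ conditioned on $B(0,R)$, and define
$$\mathcal B_r(Q)=\inf_{R:\ D(Q^R,U)\le\varepsilon_*}\Big\{W_r(Q,Q^R)+4\|\Sigma_{Q^R}\|_{\rm op}^{1/2}\big(C_*D(Q^R,U)^{1/\sigma}\big)^{1/r}\Big\}.$$
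This depends only on the sample and its scores.

**Corollary 3.2 (Wasserstein equivalence).** *For $1\le r\le q$ we have $W_r(Q,P)\le\mathcal B_r(Q)$. Moreover, $\mathcal B_r(Q_n)\to0$ if and only if $W_r(Q_n,P)\to0$.*

We end this section with related work outside Stein's method. Meckes and Meckes (2014) compare probability metrics with constants depending only on the dimension, but they require both measures to be log-concave. Here $Q$ is arbitrary and usually discrete. Our first step is analogous to John's (1948) theorem, in which finitely many points and normals determine a convex body up to a dimensional factor. Joining local solutions of a divergence equation over a Whitney cover is a standard technique on John domains; see Acosta et al. (2006) for the divergence equation in that setting.

## 4 Illustrations

### 4.1 Fitting a log-concave density by quadratic programming

Because Theorem 3.1 is uniform in $U$, the target may be chosen after seeing the sample. Let $Q_n$ be the empirical measure of $X_1,\dots,X_n$. The quantity $D^2$ is a convex quadratic function of the values $g_i=g(X_i)$. Minimize it over $(u_i,g_i)_{i\le n}$ subject to
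$$u_j\ge u_i+g_i\cdot(X_j-X_i)\qquad\text{for all }i,j,$$
and put $\hat U(x)=\max_i\{u_i+g_i\cdot(x-X_i)\}$.

**Corollary 4.1 (Minimum KSD over all log-concave models).** *Let the $X_i$ be independent draws from a log-concave $P$ with positive density. Almost surely, $\hat P\propto e^{-\hat U}$ is well defined for large $n$, and $\mathrm{PL}_q(\hat P,P)\to0$. If $P(G^2)<\infty$, then*
$$\mathrm{PL}_q(\hat P,P)=O_{\mathbb P}\big(n^{-1/(d+2\nu-1)}\big).$$

*Proof.* The constraints give $g_i\in\partial\hat U(X_i)$. The true potential is feasible, so $D(Q_n,\hat U)\le D(Q_n,U)$. Apply Proposition 3.1, then Theorem 3.1 to both potentials, and note that the standardizing maps converge. ∎

Unlike log-concave maximum likelihood (Cule et al., 2010), this fit needs no normalizing constant. Feng et al. (2024) study the related idea of monotone score matching on the line. We do not claim that the rate is minimax.

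### 4.2 Cautionary example: one nonconvex factor

KSDs are insensitive to the weights of isolated modes (Gorham et al., 2019; Wenliang and Kanagawa, 2020). Any nonconvex negative log-likelihood produces such modes once it is repeated and combined with a suitable Gaussian prior. Definition 1 applies to $C^1$ potentials with $g=\nabla U$.

**Proposition 4.1 (Convexity is necessary).** *Let $U_0\in C^1$ be bounded below and not convex, and let $K$ have polynomial growth. There are strictly convex quadratics $A_n$ and measures $Q_n$ such that, with $U_n=nU_0+A_n$ and $P_n\propto e^{-U_n}$,*
$$D_K(Q_n,U_n)\to0,\qquad\liminf_n\big|\Sigma_{Q_n}^{-1/2}(m_{P_n}-m_{Q_n})\big|>0 .$$

The proof is in Appendix C. Now take any class of $C^1$ potentials, each bounded below, that is closed under sums and contains the strictly convex quadratics. By Theorem 3.1 and Proposition 4.1, the standardized KSD controls means uniformly over the class *if and only if* all its members are convex.

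## 5 Discussion and conclusion

For log-concave targets, the scores at the sample points certify the accuracy of moments without any further analysis of the target. The bound has the optimal exponent, and its hypothesis is necessary in the sense of Section 4.2.

Two limitations remain. We have not computed $\varepsilon_*$ and $C_*$, and the values our proof yields will be conservative. Useful numerical values would have to be derived only once for each $(d,\nu,q)$. Also, the log-concave and dissipative classes are not nested, so the results of Kanagawa et al. (2022) are still needed for mixtures and heavy-tailed targets.

## Appendix A. Proof of Theorem 3.1: Target-free error bound

### A.1 Preparatory results

We use two known facts.

- **(F1)** If $F\in C_c^\infty(B(0,1))$ has integral zero, Bogovskiĭ's operator gives a field $J\in C_c^\infty(B(0,1))$ with $\operatorname{div}J=F$ and $\|J\|_{H^s}\le C\|F\|_{H^{s-1}}$ (Costabel and McIntosh, 2010, Section 3). Its kernel is $O(|x-x'|^{1-d})$, so also $\|J\|_\infty\le C\|F\|_\infty$.
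- **(F2)** For $\alpha>0$, we have $\|uv\|_{H^\alpha}\le C_\alpha(\|u\|_\infty\|v\|_{H^\alpha}+\|u\|_{H^\alpha}\|v\|_\infty)$ and $\|e^u-1\|_{H^\alpha}\le C(\alpha,\|u\|_\infty)\|u\|_{H^\alpha}$ (Bahouri et al., 2011, Section 2.8).

Fix a smooth, radial, radially nonincreasing probability density $\rho$ supported in $B(0,1)$, and let $\rho_h=h^{-d}\rho(\cdot/h)$.

**Lemma A.1 (Mollification).** *Suppose $\|u\|_2^2\le E^2$ and $\|u\|_\infty\|\nabla u\|_{\rm TV}\le E^2$. Then $\|u*\rho_h\|_{H^\alpha}\le C_\alpha Eh^{1/2-\alpha}$ for $\alpha>1/2$ and $h\le1$.*

*Proof.* We have $\|u(\cdot+z)-u\|_2^2\le2E^2|z|$. Averaging Plancherel's identity over $|z|\le1/R$ gives $\int_{|\omega|\ge R}|\hat u|^2\le CE^2/R$. Sum over dyadic shells, using the rapid decay of $\hat\rho$. ∎

**Lemma A.2 (Subgradients and the Laplacian).** *For convex $U$, every $x$ and every $\xi\in\partial U(x)$,*
$$|\nabla(U*\rho_h)(x)-\xi|\le h\,\Delta(U*\rho_h)(x).$$

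*Proof.* Let $W(z)=U(x+z)-U(x)-\xi\cdot z$. Convexity gives $0\le W\le z\cdot\nabla W$ almost everywhere. Hence
$$\Big|\int W\nabla\rho_h\Big|\le h\int\frac{z\cdot\nabla W}{|z|}|\nabla\rho_h|=-h\int\nabla W\cdot\nabla\rho_h .$$
The two ends of this display are the two sides of the claim. ∎

### A.2 The position of the target

Work in standardized coordinates, so that $m_Q=0$ and $\Sigma_Q=\mathrm{Id}$.

**Lemma A.3 (Cubic fields locate the target).** *If $\varepsilon_*$ is small enough, $U$ attains its minimum. Normalizing $\min U=0$, we have $U(z)\ge|z|/2-d-2$ everywhere and $U\le C$ on $B(0,c)$.*

*Proof.* The function $U$ lies between an affine function and $U(0)+g(x)\cdot x$, so $Q(w^2|U|)<\infty$.

Given $z$, choose a unit vector $e$ with $e\cdot z=|z|$. Put $\pi(x)=(1+e\cdot x)^2$ and $v=\pi(x)(x-z)$. Then
$$Q(\pi)=2,\qquad Q(\operatorname{div}v)=2d+2-2|z|,\qquad\|v\|_{\mathcal H}\le C(1+|z|).$$
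Since $g(x)\cdot(x-z)\ge U(x)-U(z)$, small $\varepsilon_*$ gives
$$Q(\pi U)-2U(z)\le Q(g\cdot v)\le2d+3-|z|.$$
As $\pi\le2w^2$, this shows that $U$ grows at least linearly. Normalize $\min U=0$. The same inequality now gives the stated lower bound, and shows that a minimizer $x^*$ has $|x^*|\le2d+3$.

The field $w^2(x-x^*)$ similarly gives $Q(w^2U)\le C$, and hence $Q(|x|^3)\le C$. By Cauchy–Schwarz, $Q(|e\cdot x|)\ge1/Q(|e\cdot x|^3)\ge c$ for every unit $e$. This is the support function of the convex set $\{Q(fx):|f|\le1\}$, which therefore contains $B(0,c)$.

If $z=Q(fx)$ with $|f|\le1$, the density $1+(f-Q(f))/2$ with respect to $Q$ lies in $[0,2]$ and has barycentre $z/2$. Jensen's inequality yields $U(z/2)\le2Q(U)\le C$. ∎

In particular, $e^{-U}$ is integrable. Dilating the coordinates by a constant factor changes the KSD and $\mathrm{PL}_q$ only by constant factors. We may therefore assume that, for a constant $C_0\ge1$,
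$$U\le C_0\text{ on }\overline{B(0,2)},\qquad V:=U\vee C_0\ge cw,\qquad p\asymp e^{-V}, \tag{3}$$
where $p$ is the density of $P$. The field $v_q=w^{q-1}x$ is polynomial because $q$ is odd. With $\varepsilon=CD(Q,U)$ we have
$$|Q(\mathcal Tv_q)|\le\varepsilon,\qquad|Q(\mathcal Tv)|\le\varepsilon\|v\|_{H^s}\quad(v\in C_c^\infty). \tag{4}$$
If $D=0$, take $\varepsilon>0$ arbitrarily small. Put $\delta=\varepsilon^{1/\sigma}$. We must prove that $\mathrm{PL}_q(Q,P)\le C\delta$ for small $\delta$.

Convexity and (3) imply
$$V(\lambda x+(1-\lambda)b)\le V(x)\qquad(0\le\lambda\le1,\ |b|\le2), \tag{5}$$
$$\xi\cdot x\ge U(x)-C_0+2|\xi|\qquad(\xi\in\partial U(x)). \tag{6}$$
For (6), evaluate the subgradient inequality at $2\xi/|\xi|$. It also holds with $V$ in place of $U$.

By (4), $Q(w^{q-1}g\cdot x)\le(d+q)Q(w^{q-1})+1$. By (6), $g\cdot x\ge cw+2|g|-C$. Absorbing lower-order terms gives
$$Q\big(w^{q-1}(w+|g|+|g\cdot x|)\big)\le C. \tag{7}$$

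### A.3 A tail estimate

Let $A=d+q+1$, and fix an integer $N$ with $N(\sigma-1)\ge2A$. Define the *resolution* $\eta(x)$ and the *height* $S(x)$ by
$$\eta(x)=\delta S(x)^N,\qquad S(x)=V(e^{-\eta(x)}x).$$
By (5), $V(e^{-\eta}x)$ is nonincreasing in $\eta$, so there is a unique solution. We have $C_0\le S\le V$. With $\eta_t=\delta t^N$,
$$S(x)\le t\iff V(e^{-\eta_t}x)\le t. \tag{8}$$

The function $\eta$ is 1-Lipschitz. Indeed, let $u=|x-x'|$. The point $e^{-\eta(x)}x'/(1+u)$ is a convex combination of $e^{-\eta(x)}x$ and a point of the unit ball. By (5), $V(e^{-\eta(x)-u}x')\le S(x)$, so $\eta(x')\le\eta(x)+u$.

**Lemma A.4 (Tails of the sample).** *We have*
$$Q\big((1+|g|)S^{N+A}1_{\{\eta\le2\}}\big)\le C,\qquad Q\big(w^q1_{\{\eta>1/2\}}\big)\le C\delta .$$

*Proof.* For $t\ge2C_0$ let $I(t)=Q(w^{q-1}(g\cdot x)1_{\{S>t\}})$. By (7), $I(t)\le C$. On $\{S>t\}$ we have $g\in\partial V$ and
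$$g\cdot x\ge V/2+2|g|. \tag{9}$$
It therefore suffices to prove $I(t)\le Ct^{-(N+A+1)}$ for $2C_0\le t\le\delta^{-1/N}$. The first claim then follows by dyadic summation and (7), and the second by taking $t=\delta^{-1/N}/2$.

Fix such a $t$. Put $\lambda=e^{-2\eta_t}$ and $\psi(u)=1\wedge(u-1)_+$, and define the smooth function
$$\Psi(x)=\int\psi\big(V(z_b)/t\big)\rho(b)\,db,\qquad z_b=\lambda x+(1-\lambda)b .$$
We check three properties.

*Support.* We can write
$$z_b=\sqrt\lambda(\sqrt\lambda x)+(1-\sqrt\lambda)(1+\sqrt\lambda)b,\qquad\lambda^2x=\lambda z_b+(1-\lambda)(-\lambda b).$$
By (5), $V(e^{-4\eta_t}x)\le V(z_b)\le V(e^{-\eta_t}x)$. Since $\eta_{4t}\ge4\eta_t$, (8) shows that $\Psi=0$ on $\{S\le t\}$ and $\Psi=1$ on $\{S>4t\}$.

*Radial derivative.* Let $S(x)>t$ and $\xi=\nabla V(z_b)$. Since $x-z_b=(1-\lambda)(x-b)$, monotonicity of subgradients and (9) give
$$\xi\cdot(x-b)\le g\cdot(x-b)\le\tfrac32\,g\cdot x.$$
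By (6) for $V$, $\lambda\xi\cdot(x-b)=\xi\cdot(z_b-b)\ge|\xi|$. Thus $\lambda\xi\cdot x\le2\lambda\xi\cdot(x-b)\le3g\cdot x$, and $x\cdot\nabla\Psi\le3(g\cdot x)/t$. Also $g\cdot x\ge t/2$, so
$$\operatorname{div}(\Psi v_q)\le(C/t)\,w^{q-1}(g\cdot x)1_{\{S>t\}}.$$

*Norm.* The function $u=1-\psi(V/t)$ takes values in $[0,1]$ and is supported in $B(0,Ct)$. By (6) for $V$,
$$\int|\nabla u|\le-\tfrac12\int x\cdot\nabla u\le Ct^d.$$
Now $1-\Psi(x)=(u*\rho_{1-\lambda})(\lambda x)$, with $\lambda\ge e^{-2}$ and $1-\lambda\asymp\eta_t$. Lemma A.1 gives $\|(1-\Psi)v_q\|_{H^s}\le Ct^{q+d/2}\eta_t^{-\sigma}$.

Apply (4) to $\Psi v_q=v_q-(1-\Psi)v_q$. Since $\varepsilon\eta_t^{-\sigma}=t^{-N\sigma}$,
$$I(4t)\le(C/t)I(t)+Ct^{q+d/2-N\sigma}\le(C/t)I(t)+Ct^{-(N+A+1)}.$$
Thus $a(t)=t^{N+A+1}I(t)$ satisfies $a(4t)\le a(t)/2+C$ once $t$ exceeds a constant. It is bounded on bounded intervals, so it is bounded throughout the range. ∎

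### A.4 Local estimates

For an open ball $B$, let
$$\varepsilon(B)=\sup\{|Q(\mathcal Tv)|:v\in C_c^\infty(B),\ \|v\|_{H^s}\le1\}.$$
For balls $B_j$ of bounded overlap and $v_j\in C_c^\infty(B_j)$, we have $\|\sum v_j\|_{H^s}^2\le C\sum\|v_j\|_{H^s}^2$. For fractional $s$ this follows from the Gagliardo norm, since boundedly many summands are nonzero at each pair of points. Duality and (4) then give
$$\sum_j\varepsilon(B_j)^2\le C\varepsilon^2. \tag{10}$$

A *bump on* $B(x_0,r)$ is a nonnegative $\phi\in C_c^\infty(B(x_0,r))$ with $|\nabla^k\phi|\le C_kr^{-k}$ for $k\ge0$ and $\int\phi\ge cr^d$. We write $\lambda B$ for a concentric dilate of $B$.

**Lemma A.5 (Local comparison).** *Let $B=B(x_0,r)$, with $r,h\in(0,1]$ and $Lr\le1$. Suppose that on $5B$ the functions $U$ and $f$ are $L$-Lipschitz and $|f|\le1$. For bumps $\phi,\phi'$ on $B$,*
$$\Big|Q(f\phi)-\frac{Q(\phi')}{P(\phi')}P(f\phi)\Big|\le C\Big\{Lrh\,Q(2B)+r^{d/2+1-s}(1+Lrh^{1-\sigma})\,\varepsilon(2B)\Big\}.$$

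*Proof.* The field $rv((\cdot-x_0)/r)$ has $H^s$ norm at most $r^{d/2+1-s}\|v\|_{H^s}$. By rescaling, we may assume $B=B(0,1)$ and $L\le1$. For this proof, subtract a constant so that $U(0)=0$.

Take a smooth cutoff $\chi$ equal to 1 on $3B$ and supported in $4B$. Set
$$u=(\chi U)*\rho_h,\qquad f_h=f(0)+\{\chi(f-f(0))\}*\rho_h .$$
The Hessian of $U$ is a positive semidefinite measure. By integration by parts, its trace has mass at most $CL$ on $4B$. So $\nabla(\chi U)$ has supremum and total variation at most $CL$, and the same is true of $\chi(f-f(0))$. Lemma A.1 gives
$$\|u\|_{H^s}+h\|u\|_{H^{s+1}}+\|f_h-f(0)\|_{H^{s-1}}\le CLh^{1-\sigma}. \tag{11}$$

Let $\beta=P(f\phi)/P(\phi')$, and choose $\beta_h$ so that $F=e^{-u}(f_h\phi-\beta_h\phi')$ has integral zero. On $B$ both $|u-U|$ and $|f_h-f|$ are at most $Lh$. Hence $|\beta_h-\beta|\le CLh$ and $|\beta_h|\le C$.

Take $J$ from (F1) and put $v=e^uJ$. By (F2) and (11), $\|v\|_\infty\le C$ and $\|v\|_{H^s}\le C(1+Lh^{1-\sigma})$. Moreover,
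$$\mathcal Tv=f_h\phi-\beta_h\phi'+(\nabla u-g)\cdot v. \tag{12}$$

To bound the last term, take a nonnegative cutoff $\chi_1$ equal to 1 on $B$ and supported in $2B$. On $2B$ we have $u=U*\rho_h$, so Lemma A.2 gives
$$\begin{aligned}Q(|\nabla u-g|1_B)&\le h\,Q(\chi_1\Delta u)\\&=h\,Q\big(\mathcal T(\chi_1\nabla u)\big)+h\,Q\big((\chi_1g-\nabla\chi_1)\cdot\nabla u\big)\\&\le CLh^{1-\sigma}\varepsilon(2B)+CLh\,Q(2B).\end{aligned}$$
Integrating (12) against $Q$ completes the proof. ∎

**Lemma A.6 (Mass near a large subgradient).** *Let $B=B(x_0,r)$ with $r\le1$. If some $z\in B$ has a subgradient $\xi$ with $|\xi|\ge L>0$, then*
$$Q(B)\le(4/L+5r)\,Q(|g|1_{8B})+Cr^{d/2+1-s}\varepsilon(8B).$$

*Proof.* Let $e=\xi/|\xi|$, and let $\phi\le1$ be a bump on $2B$ equal to 1 on $B$. Put $\phi'=\phi(\cdot-5re)$. On the support of $\phi'$, we have $g(x)\cdot(x-z)\ge\xi\cdot(x-z)\ge2rL$ and $|x-z|\le8r$. Hence $|g|\ge L/4$ there.

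The field $v=e\int_0^{5r}\phi(\cdot-\tau e)\,d\tau$ is supported in $8B$. It satisfies $\operatorname{div}v=\phi-\phi'$, $|v|\le5r$ and $\|v\|_{H^s}\le Cr^{d/2+1-s}$. Now use $Q(\phi)=Q(\phi')+Q(g\cdot v)+Q(\mathcal Tv)$. ∎

### A.5 A cover adapted to the target

Define the 1-Lipschitz function
$$\ell(x)=1\wedge\inf\big\{|x-z|\vee|\xi|^{-1}:\ z\in\mathbb R^d,\ \xi\in\partial U(z)\big\}.$$
All subgradients on $B(x,\ell(x))$ have norm at most $1/\ell(x)$. We also have
$$\ell(x)\ge\frac{1-1/\tau}{V(\tau x)}\qquad(\tau>1). \tag{13}$$
Indeed, with $u=1-1/\tau$, (5) gives $0\le U\le V(\tau x)$ on $B(x,2u)$. Subgradients on $B(x,u)$ therefore have norm at most $V(\tau x)/u$.

Let $r=\ell\vee\eta$ and $\kappa=10^{-4}$. Choose a maximal disjoint family of balls $B(x_j,\kappa r_j/8)$, where a subscript $j$ denotes the value at $x_j$. Since $r$ is 1-Lipschitz, the balls $B(x_j,\kappa r_j/2)$ cover $\mathbb R^d$, and the balls $B_j=B(x_j,r_j/2)$ have bounded overlap.

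Take a partition of unity $(\phi_j)$ with $\phi_j$ a bump on $B(x_j,\kappa r_j)$. Write $i\sim j$ if the supports of $\phi_i$ and $\phi_j$ meet. In that case $|x_i-x_j|\le3\kappa r_j$, and $\phi_i$ is a bump on $B(x_j,4\kappa r_j)$.

Call $j$ *inner* if $\eta_j\le1$, and *regular* if in addition $\ell_j\ge\eta_j/100$. There are finitely many inner indices. We claim that
$$S\asymp S_j,\ \ w\le CS_j\ \text{ on }B_j\ \ (j\text{ inner}),\qquad V\le CS_j\ \text{ on }B(x_j,\ell_j/2)\ \ (j\text{ regular}). \tag{14}$$
On an inner ball $\eta\le3/2$, so $w\le CS$ by (3). Convexity then gives
$$S\le V\le S+\eta|x|/\ell\le CS(1+\eta/\ell).$$
Also $|V-V_j|\le1/2$ on $B(x_j,\ell_j/2)$, which proves the claim for regular $j$. If $r_j=\eta_j$, then $\eta\asymp\eta_j$ on $B_j$, so $S\asymp S_j$. If $r_j=\ell_j$, then $\eta\le3\ell$ on $B_j$, so $S\asymp V\asymp V_j$. This proves (14).

For regular $j$, let $L_j$ be the larger of 1 and the Lipschitz constant of $U$ on $B(x_j,20\kappa r_j)$. This ball lies in $B(x_j,\ell_j/5)$, so $L_j\le1/\ell_j\le100/r_j$. For the other inner $j$ put $L_j=0$. Define
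$$\Gamma_j=r_j^{d/2+1-s}+(r_j^dL_j)^{1/2}\eta_j^{1-\sigma},\qquad E_j=\eta_j\,Q\big((1+|g|)1_{B_j}\big)+\varepsilon(B_j)\,\Gamma_j .$$

**Lemma A.7 (Local errors and their sum).**

*(a) If $j$ is regular, $i\sim j$, and $f$ is 1-Lipschitz with $|f|\le1$ on $B_j$, then*
$$\Big|Q(f\phi_j)-\frac{Q(\phi_i)}{P(\phi_i)}P(f\phi_j)\Big|\le CE_j .$$

*(b) If $j$ is inner and some $i\sim j$, possibly $j$ itself, is not regular, then $Q(\phi_j)\le CE_j$.*

*(c) $\sum_{j\ \rm inner}S_j^AE_j\le C\delta$.*

*Proof.* (a) Apply Lemma A.5 with radius $4\kappa r_j$, $L=L_j$ and $h=\eta_j/r_j$. Since $L_jr_j\le100$, the second term of its bound is at most $C\varepsilon(B_j)\Gamma_j$. The first is at most $CL_j\eta_jQ(B(x_j,20\kappa r_j))$. If $L_j=1$, this is at most $CE_j$. Otherwise, apply Lemma A.6 on that ball with $L=L_j/2$, and use $L_j\eta_j\le100$.

(b) If $i$ is not inner, then $\eta_j\ge1/2$ and the claim is immediate. Otherwise $\ell_j\le\eta_j/100+4\kappa r_j$, which forces $\ell_j<\eta_j/20$ and $r_j=\eta_j$. By the definition of $\ell$, Lemma A.6 applies with radius $\eta_j/20$ and $L=20/\eta_j$.

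(c) By (14), bounded overlap and Lemma A.4, the first terms of the $E_j$ contribute at most
$$C\delta\,Q\big((1+|g|)S^{N+A}1_{\{\eta\le2\}}\big)\le C\delta .$$

For the second terms, let $\mathcal J_t$ be the set of inner $j$ with $S_j\in[t,2t)$, for dyadic $t\ge1$. Put $\Omega=\{V\le C_1t\}$ with $C_1$ large enough for (14). This set is convex, contains the origin and has volume at most $Ct^d$.

Suppose $j\in\mathcal J_t$ and $r_j\in[u,2u)$. On $B_j$ both $\eta$ and $\ell$ are at most $3u$. By the definition of $S$ and by (13), up to a null set,
$$B_j\subset e^{3u}\Omega\setminus(1-4C_1tu)_+\Omega .$$
This shell has volume at most $Ct^{d+1}u$. Summing over dyadic $u\ge\eta_t/2$ gives
$$\sum_{j\in\mathcal J_t}r_j^{d+2-2s}\le Ct^{d+1}\sum_uu^{2-2\sigma}\le Ct^{d+1}\eta_t^{2-2\sigma}.$$

Next let $j$ be regular. A subgradient $\xi$ at $z$ forces $|\nabla U|\ge|\xi|/2$ on the cone with vertex $z$, axis $\xi$ and half-angle $\pi/3$, by monotonicity. Hence
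$$r_j^dL_j\le C\int_{B(x_j,\ell_j/2)}(1+|\nabla U|).$$
For $j\in\mathcal J_t$ these balls lie in $\Omega$. By (6) and integration by parts,
$$2\int_\Omega|\nabla U|\le\int_\Omega(x\cdot\nabla U+C_0)=\int_\Omega\{d(C_1t-U)+C_0\}\le Ct^{d+1}. \tag{15}$$

Together these estimates give $\sum_{j\in\mathcal J_t}\Gamma_j^2\le Ct^{d+1}\eta_t^{2-2\sigma}$. By (10), Cauchy–Schwarz and the choice of $N$,
$$\sum_jS_j^A\varepsilon(B_j)\Gamma_j\le C\varepsilon\,\delta^{1-\sigma}\Big(\sum_tt^{2A+d+1-2N(\sigma-1)}\Big)^{1/2}\le C\delta.\qquad∎$$

### A.6 Joining the local estimates

Put $\theta_j=Q(\phi_j)/P(\phi_j)$ for regular $j$, and $\theta_j=0$ otherwise. The smooth function $\theta=\sum_j\theta_j\phi_j$ plays the role of a density of $Q$ with respect to $P$.

Let $f$ satisfy $|f|\le w^q$ and $|\nabla f|\le w^q$, and split it as $\sum_jf\phi_j$. Use Lemma A.7(a) with $i=j$ for regular indices, and Lemma A.7(b) for the other inner ones. The remaining $\phi_j$ are supported in $\{\eta>1/2\}$, where Lemma A.4 applies. With (14) and Lemma A.7(c), we obtain
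$$|Q(f)-P(f\theta)|\le C\delta. \tag{16}$$

It remains to show that $\theta$ is nearly constant. Integrating $\nabla\theta$ along rays from the origin and changing variables gives
$$P\big(w^q|\theta-\theta(0)|\big)\le\int|\nabla\theta(z)|\,\omega(z)\,dz,\qquad\omega(z)=|z|\int_1^\infty\tau^{d-1}w(\tau z)^qp(\tau z)\,d\tau .$$
For $\tau\ge1$, (5) lets us write $e^{-V(\tau z)}=\int_{V(z)}^\infty e^{-t}1\{V(\tau z)\le t\}\,dt$. If $V(\tau z)\le t$, then $w(\tau z)\le Ct$ by (3), and
$$\tau-1\le\tau t\,\ell(z)\le Ct^2\ell(z)/|z|$$
by (13). Therefore
$$\omega(z)\le C|z|^{1-d}\ell(z)\int_{V(z)}^\infty t^Ae^{-t}\,dt\le C|z|^{1-d}\ell(z)V(z)^Ap(z).$$

The gradient of $\theta$ vanishes outside the supports of the regular $\phi_j$. On such a support, $\nabla\theta=\sum_{i\sim j}(\theta_i-\theta_j)\nabla\phi_i$, $\ell\le Cr_j$, $V\le CS_j$ and $p\asymp p(x_j)$.

The integral of $|z|^{1-d}$ over this support is at most $Cr_j^d$. This is clear if the support misses $B(0,1)$. Otherwise it holds because (13) with $\tau=2$ gives $r_j\ge c$. Since $P(\phi_j)\asymp r_j^dp(x_j)$, we find
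$$P\big(w^q|\theta-\theta(0)|\big)\le C\sum_{j\ \rm regular}S_j^A\,P(\phi_j)\max_{i\sim j}|\theta_i-\theta_j| .$$
Each $P(\phi_j)|\theta_i-\theta_j|$ is at most $CE_j$. This is Lemma A.7(a) with $f=1$ if $i$ is regular, and Lemma A.7(b) otherwise. So the sum is at most $C\delta$.

Combining this with (16) gives $|Q(f)-\theta(0)P(f)|\le C\delta$. The choice $f=1$ gives $|1-\theta(0)|\le C\delta$. Since $P(w^q)\le C$, we conclude that $|Q(f)-P(f)|\le C\delta$. Every test function of $\mathrm{PL}_q$ is covered after subtracting $f(0)$. ∎

## Appendix B. Proof of Theorem 3.2: Lower bounds

Fix an integer $n$ with $2n>q\vee s\vee d$. Let $\zeta_a$ be the $n$-point Gauss–Legendre measure on $[-a,0]$ minus Lebesgue measure on that interval. Its nodes lie in $(-a,-2c_1a]$ for a constant $c_1>0$. It annihilates polynomials of degree less than $2n$, so
$$|\hat\zeta_a(\omega)|\le Ca\,(1\wedge|a\omega|^{2n}). \tag{17}$$

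Let $e$ be a unit vector, and let $\alpha<\beta$ and $\lambda>0$. Under each of the following three measures, the component of $x$ in $e^\perp$ is standard Gaussian and independent of $u=e\cdot x$.

- Under $P'$, the density of $u$ is $p_0\exp\{-\lambda\operatorname{dist}(u,[\alpha,\beta])\}$.
- The target $P$ is defined in the same way, with the interval $[\alpha,\beta-c_1a]$.
- Under $Q$, the law of $u$ is its law under $P'$ plus $p_0\zeta_a(\cdot-\beta)$.

For small $a$, $Q$ is a probability measure with the same mean and covariance as $P'$. By symmetry, $m_P-m_Q=-c_1a\,e/2$.

Since $Q$ gives no mass to $\{\beta-c_1a\le u\le\beta\}$, the scores of $P$ and $P'$ agree $Q$-almost everywhere. Subtract the Stein identity for $P'$ and integrate by parts in $e^\perp$. With $Z$ standard Gaussian in $e^\perp$, this gives
$$Q(\mathcal Tv)=p_0\int F_{e,v}(\beta+u)\,\zeta_a(du),\qquad F_{e,v}(u)=\mathbb E\big[e^\top\nabla v(ue+Z)\,e\big]. \tag{18}$$

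**(a)** Fix $e$, and take $\lambda=1$, $\alpha=-1$ and $\beta=1+c_1a$. Then $P$ does not depend on $a$.

The expression (18) vanishes on polynomial fields of degree at most $q$. For $v\in H^s$, Cauchy–Schwarz gives $\|F_{e,v}\|_{H^{s-1}(\mathbb R)}\le C\|v\|_{H^s}$. By (17), $\|\zeta_a\|_{H^{1-s}(\mathbb R)}\le Ca^{s-1/2}$. Thus $\mathrm{KSD}(Q,U)\le Ca^\sigma$. The standardizing maps converge to an invertible map as $a\to0$, which proves (a).

**(b)** For $\beta\in[1/2,1]$, take $\alpha=-\beta$ and choose $\lambda$ so that $u$ has variance one. Then $Q=Q_{e,\beta}$ is already standardized, and $p_0\le1$.

Let $\mathcal R_eh(u)$ be the integral of $h$ over $\{e\cdot x=u\}$. The Fourier slice identity and polar coordinates give
$$\int_{\mathbb S^{d-1}}\|\mathcal R_eh\|_{H^{(d-1)/2}}^2\,de\le C\big(\|h\|_2^2+\|h\|_1^2\big).$$
Now $F_{e,v}(u)$ is a constant multiple of $e^{u^2/2}\sum_{i,j}e_ie_j\,\mathcal R_e(e^{-|x|^2/2}\partial_iv_j)(u)$. So, for a smooth cutoff $\chi$ equal to 1 on $[0,1]$,
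$$\int_{\mathbb S^{d-1}}\|\chi F_{e,v}\|_{H^{(d-1)/2}}^2\,de\le C\int|\nabla v|^2e^{-|x|^2/2}\,dx .$$
By (17), $|\hat\zeta_a(\omega)|^2\le Ca^{d+1}(1+\omega^2)^{(d-1)/2}$. Plancherel's identity in $\beta$, applied to (18), gives
$$\int_{\mathbb S^{d-1}}\int_{1/2}^1|Q_{e,\beta}(\mathcal Tv)|^2\,d\beta\,de\le Ca^{d+1}\int|\nabla v|^2e^{-|x|^2/2}\,dx .$$

Sum over an orthonormal basis of the Hilbert space of $K$. The left side becomes the integral of $D_K^2$. The right side is at most $C_Ka^{d+1}$ by polynomial growth. Some pair $(e,\beta)$ therefore has the required properties. ∎

## Appendix C. Remaining proofs

### C.1 Proof of Corollary 3.1: Inverse multiquadric kernel

Work in standardized coordinates, and put $R(\omega)=Q((i\omega-g)e^{i\omega\cdot x})$. A translation-invariant summand $\Phi$ contributes a constant multiple of $\int|R|^2\hat\Phi$ to the squared KSD.

Lemma A.3 and (7) use only polynomial fields. Thus a small $D_{\rm IMQ}$ gives $Q(|g|)\le C$, and so $|R(\omega)|\le C(1+|\omega|)$. The spectral density of the inverse multiquadric is at least $ce^{-2|\omega|}$. Splitting the Matérn integral at $|\omega|=\Lambda\ge1$ gives
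$$D(Q,U)\le C\big(e^\Lambda D_{\rm IMQ}+\Lambda^{1-\nu}\big).$$
Take $\Lambda=\frac12\log(1/D_{\rm IMQ})$, and apply Theorem 3.1 with $\nu$ so large that $(\nu-1)/\sigma\ge\gamma$. ∎

### C.2 Proof of Proposition 3.1: Detecting convergence

Here constants may depend on $P$. A convex $U$ with $e^{-U}$ integrable grows at least linearly, so (3) and (15) hold with such constants. Summing over level sets gives $P(G)<\infty$. For $v\in\mathcal H$ we then have $pv\in W^{1,1}$, so $P(\mathcal Tv)=0$.

Any subgradient selection is continuous wherever $U$ is differentiable, hence $P$-almost everywhere. Also $|k_U(x,x')|\le CG(x)G(x')$. The hypotheses make $G$ uniformly integrable along the tail of the sequence. Therefore
$$\iint k_U\,dQ_n\,dQ_n\to\iint k_U\,dP\,dP=0 .$$
The means and covariances converge as well, so $D(Q_n,U)\to0$.

The ergodic theorem verifies the hypotheses for empirical measures. For independent draws,
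$$\mathbb E\,\mathrm{KSD}(Q_n,U)^2=n^{-1}\int k_U(x,x)\,dP(x)\le CP(G^2)/n.\qquad∎$$

### C.3 Proof of Corollary 3.2: Wasserstein equivalence

The inequality follows from Theorem 3.1, (1) and the triangle inequality.

Conversely, suppose $W_r(Q_n,P)\to0$. For fixed $R$, the function $G1_{B(0,R)}$ is bounded and $P$-almost everywhere continuous. We can therefore choose $R_n\to\infty$ so slowly that $Q_n(G1_{B(0,R_n)})\to P(G)$.

Proposition 3.1 now applies to $Q_n^{R_n}$. This sequence also converges to $P$ in $W_q$. Hence $W_r(Q_n,Q_n^{R_n})\to0$ and the covariances stay bounded, so $\mathcal B_r(Q_n)\to0$. ∎

### C.4 Proof of Proposition 4.1: Convexity is necessary

Choose orthonormal coordinates $x=(u,z)$ in which $u\mapsto U_0(u,0)$ is not convex. Put $F=U_0+\alpha u^2+\beta|z|^2$. Nonconvexity is witnessed at three points. So for small $\alpha>0$ and large $\beta$, the continuous superlinear function $u\mapsto\min_zF(u,z)$ is not convex.

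This function lies strictly above its convex envelope at some point, which we translate to $u=0$. The envelope is affine on a bounded interval around that point and touches the function at both ends. Subtract this affine function from $F$. Then $F\ge0$, and its zero set is a union of nonempty compact sets $Z_-\subset\{u<0\}$ and $Z_+\subset\{u>0\}$.

Choose $\lambda_n$ so that $P_n\propto e^{-nF+\lambda_nu}$ gives mass $1/2$ to $\{u<0\}$. Its potential has the required form. We have $\lambda_n=o(n)$. Otherwise, along a subsequence, the unnormalized mass on one side would be bounded while that on the other grew exponentially.

The normalizing constant is therefore at least $e^{-o(n)}$. Since $F$ grows quadratically, $P_n$ concentrates on $Z_-\cup Z_+$, together with its first moment.

Take $\chi\in C_c^\infty(\{u<0\})$ with $0\le\chi\le1$ and $\chi=1$ near $Z_-$. Set $Q_n=\chi P_n/P_n(\chi)$. Then $P_n(\chi)\to1/2$ and $\liminf|m_{P_n}-m_{Q_n}|>0$.

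The $Q_n$ have densities at most $e^{o(n)}$ on a fixed bounded set. Hence $e^{-o(n)}\mathrm{Id}\preceq\Sigma_{Q_n}\preceq C\,\mathrm{Id}$, with constants now depending on $U_0$ and $K$. In particular, the standardized mean error is bounded below.

Integration by parts gives $Q_n(\mathcal Tv)=-P_n(v\cdot\nabla\chi)/P_n(\chi)$. On the support of $\nabla\chi$, the density of $P_n$ is at most $e^{-cn}$. The test fields for $D_K$ are $v(x)=\Sigma_{Q_n}^{1/2}\bar v(\bar x)$, with $\bar v$ in the unit ball for $K$. By polynomial growth they are bounded by $e^{o(n)}$ on that support. Hence $D_K(Q_n,U_n)\to0$. ∎
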